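\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Efficient Estimation for Ferromagnetic Boltzmann Machines of Any Dimension via Empirical Localization on Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical localization yields asymptotically efficient estimators of a discrete model without its normalization constant. For a Boltzmann machine with $d$ units, however, it needs a sample of size exponential in $d$. We show that efficiency can be kept in every dimension. Consider a machine with bounded degree, bounded parameters, and couplings at least a positive constant. The biases may have any signs and the temperature may be low. We prove that empirical localization on windows of constant radius has mean squared error at most $1+\eps$ times the Cram\'er--Rao bound. Neither the radius nor the required sample size $n$ depends on $d$. The cost is $O(nd)$, although approximating the normalization constant in this class is \#BIS-hard. Contrastive divergence with a constant number of sweeps attains the same efficiency asymptotically, even when its Markov chain mixes exponentially slowly. Both results follow from a structure theorem: the part of the sufficient statistics that can be predicted from far away lies close to a space of dimension $o(d)$.
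\end{abstract}

\begin{center}{\bf Keywords}\end{center}
Unnormalized model, Empirical localization, Asymptotic efficiency, Phase coexistence

\section{Introduction}
A Boltzmann machine \cite{AHS} assigns to $x\in\{+1,-1\}^d$ the probability $\bar q_\theta(x)=q_\theta(x)/Z_\theta$. The factor $q_\theta$ is easy to evaluate, while $Z_\theta$ is a sum of $2^d$ terms. The maximum likelihood estimator (MLE) has the optimal asymptotic covariance, the inverse of the Fisher information $I_\theta$, but it requires $Z_\theta$. Pseudo-likelihood \cite{Besag}, contrastive divergence \cite{Hinton}, noise contrastive estimation \cite{GH} and minimum probability flow \cite{MPF} avoid $Z_\theta$, generally at the price of a larger variance. The guarantees of \cite{KHR,GHG} that compare such methods with the MLE rest on mixing properties of a Markov chain, which can fail badly at low temperature.

Empirical localization \cite{TK} normalizes the model over the observed points only. Takenouchi \cite{T26} combined it with deformed Bregman divergences and identified the deformations that make the estimator asymptotically efficient. These results let $n\to\infty$ with the model fixed. For a Boltzmann machine with bounded degree and parameters, the method sees nothing until $n$ is exponential in $d$ (Proposition \ref{prop:blind}). The question behind this line of work therefore remains: can an estimator be efficient in the regime where normalization is actually intractable?

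We answer it affirmatively for ferromagnetic machines with arbitrary biases. We apply empirical localization to a window around each parameter, where patterns do repeat. The resulting estimator satisfies
\begin{equation}\label{eq:main}
\E|\hat\theta-\theta|^2\le(1+\eps)\,\frac{\tr I_\theta^{-1}}{n}\qquad\text{for all }n\ge n_0,
\end{equation}
where $n_0$ and the radius of the windows do not depend on $d$. The estimator is a version of a known composite likelihood method; the guarantee is what is new. It is not a consequence of correlation decay, which may fail in this class.

Our contributions are the following.
\begin{itemize}
\item \textbf{Efficiency in every dimension:} Inequality \eqref{eq:main} holds on every graph of bounded degree and at every parameter of the class, including critical points and points of phase coexistence. A matching minimax bound holds at finite $n$, so the estimator is also optimal when $n\ll d$.
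\item \textbf{Low rank of long-range information:} The phases of a ferromagnet are, locally and approximately, totally ordered. Hence long-range dependence affects only a vanishing fraction of the directions in parameter space. The efficiency result fails when couplings may vanish.
\item \textbf{Contrastive divergence without mixing:} A number of Gibbs sweeps that does not depend on $d$ or $n$ gives asymptotic mean squared error within a factor $1+\eps$ of that of the MLE.
\end{itemize}

Section 2 fixes the setting. Section 3 defines the estimator and establishes its properties. Section 4 discusses earlier work, Section 5 treats contrastive divergence, and Section 6 concludes. The longer proofs are in the appendices.

\section{Local information and Empirical localization}
This section introduces the model, two local versions of the Cram\'er--Rao bound, and the obstacle met by global localization.

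\subsection{Setup}
Let $G$ be a known graph with $d$ vertices and maximum degree at most $\Delta$. Let $\M$ be the set of its vertices and edges, and put $m=|\M|$, so that $d\le m\le(1+\Delta/2)d$. We regard $j\in\M$ as a set of one or two vertices and define
\[
\phi_j(x)=\prod_{v\in j}x_v,\qquad q_\theta(x)=\exp(\theta^T\phi(x)),\qquad \bar q_\theta=q_\theta/Z_\theta .
\]
The vertex parameters are the biases and the edge parameters are the couplings. All $m$ of them are to be estimated from $n$ independent examples. The Fisher information is $I=I_\theta=\Cov(\phi)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\bar q_\theta)$.

\begin{definition}
Fix $\Delta\ge1$ and $0<a\le b$. The machine is \emph{ferromagnetic} if $|\theta_j|\le b$ for all $j\in\M$ and $\theta_e\ge a$ for every edge $e$.
\end{definition}

\begin{example}
Let $G$ be an expander with large constant couplings and zero biases. The distribution has two phases, spins at any distance are strongly correlated, and the Gibbs sampler needs exponential time to mix.
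\end{example}

\begin{example}
On a bipartite graph, reversing the spins of one side turns negative couplings into positive ones. Our estimator is equivariant under such reversals, so it covers these machines too. With a nonzero uniform bias and parameters in the tree non-uniqueness region, approximating their normalization constant is \#BIS-hard \cite{Cai}.
\end{example}

If $\|\theta\|_\infty\le b+1$, each spin takes either value, given all the others, with probability at least
\[
\kappa=\bigl(1+e^{2(b+1)(\Delta+1)}\bigr)^{-1}.
\]

\subsection{Local information}
For a set $A$ of vertices, $B_r(A)$ denotes the set of vertices within distance $r$ of $A$. For a vertex set $B$, let $\phi_B$ and $\theta_B$ be the subvectors indexed by the $j$ that meet $B$. The outer boundary of $B$ is $\partial B$.

\begin{definition}
Put $H_B=\E\,\Cov(\phi_B\mid x_{B^c})$ and $I_B=\Cov(\phi_B)$. For $j\in\M$ and $B=B_r(j)$, define
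\[
V_j^+=(H_B^{-1})_{jj},\qquad V_j^-=(I_B^{-1})_{jj}.
\]
\end{definition}
The quantity $V_j^+$ is the variance available to an observer who sees only the window $B\cup\partial B$. The quantity $V_j^-$ is the Cram\'er--Rao bound for an oracle who sees all the spins and is told every parameter outside $\theta_B$.

\begin{lemma}\label{lem:basic}
Let $\|\theta\|_\infty\le b+1$ and $c=(2\kappa)^{\Delta+1}/(\Delta+1)$. Then $H_B\succeq c\,\Id$ for every $B$; in particular $I\succeq c\,\Id$. Moreover
\[
1\le V_j^-\le (I^{-1})_{jj}\le V_j^+\le 1/c,
\]
with $V_j^-$ nondecreasing and $V_j^+$ nonincreasing in $r$.
\end{lemma}
\begin{proof}
Let $f=u^T\phi$. The coefficient of $x_v$ in $f$ is $u_v+\sum_w u_{vw}x_w$. The conditional variance of $x_v$ is at least $2\kappa$, and the law of its neighbors is at least $(2\kappa)^\Delta$ times the uniform law. Hence
\begin{equation}\label{eq:site}
\E\,\Var(f\mid x_{-v})\ge(2\kappa)^{\Delta+1}\sum_{j\ni v}u_j^2 .
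\end{equation}
If $A\subset B$ contains no edge, then
\[
u_B^TH_Bu_B=\E\,\Var(f\mid x_{B^c})\ge\E\,\Var(f\mid x_{A^c})=\sum_{v\in A}\E\,\Var(f\mid x_{-v}).
\]
Averaging over the $\Delta+1$ color classes of $B$ gives $H_B\succeq c\,\Id$.

The other claims follow from $(P^{-1})_{jj}=\max_u(2u_j-u^TPu)$ for $P\succ0$. For $V_j^-$, take $P=I$ and restrict the support of $u$, noting $I_{jj}\le1$. For $V_j^+$, note that $\E\,\Var(f\mid x_{B^c})$ increases with $B$ and is at most $\Var f$.
\end{proof}

\subsection{Empirical localization}
Let $\tilde p$ be the empirical distribution. The localized model of \cite{TK,T26} is the distribution $\tilde r_{\alpha,\theta}\propto\tilde p^{\,\alpha}q_\theta^{1-\alpha}$ on the observed points. The estimator of \cite{T26} minimizes a divergence $D(\tilde r_{\alpha,\theta},\tilde r_{\alpha',\theta})$ over $\theta$.

\begin{proposition}\label{prop:blind}
Suppose that the true parameter has entries in $[-b,b]$. With probability at least $1-n^2(1-\kappa)^d$, the point $\theta=0$ is a global minimizer, for all $\alpha,\alpha'$ and every divergence $D$.
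\end{proposition}
\begin{proof}
Every state has probability at most $(1-\kappa)^d$, so with the stated probability the examples are distinct. Then $\tilde r_{\alpha,0}$ and $\tilde r_{\alpha',0}$ are both uniform on the sample, and the divergence is zero.
\end{proof}

\section{Proposed Estimator and statistical properties}
Fix a radius $r$. For $j\in\M$ let $B=B_r(j)$, and let $n_{y,z}$ count the examples with $x_B=y$ and $x_{\partial B}=z$. We localize the conditional model to the patterns seen with each boundary $z$:
\[
\tilde r_\vartheta(y\mid z)=\frac{\exp(\vartheta^T\phi_B(y,z))}{\sum_{y':\,n_{y',z}>0}\exp(\vartheta^T\phi_B(y',z))}.
\]
The estimator of $\theta_j$ is
\begin{equation}\label{eq:est}
\hat\theta_j=\hat\vartheta_j,\qquad
\hat\vartheta\in\mathop{\rm argmin}_{\|\vartheta\|_\infty\le b+1}\Bigl\{-\sum_{y,z:\,n_{y,z}>0}n_{y,z}\log\tilde r_\vartheta(y\mid z)\Bigr\}.
\end{equation}
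Within each window this is the Kullback--Leibler case of \cite{T26}, with $\alpha=1$ and $\alpha'\downarrow0$.

\begin{remark}
For fixed $r$ and $\Delta$, problem \eqref{eq:est} is convex and has bounded size once the counts are known. The proof of Lemma \ref{lem:risk} shows that $O(\log n)$ projected gradient steps suffice for the bounds below. The whole vector $\hat\theta$ thus costs $O(nd)$ arithmetic operations and no sampling.
\end{remark}

\subsection{Geometry of long-range information}
A window loses the part of $\phi_j$ that is determined by the spins outside it. That part need not be small, because it records the phase. Our first theorem says that these parts, taken over all $j$, are almost linearly dependent.

A family $Y=(Y_j)_{j\in\M}$ of random variables is identified with the linear map $u\mapsto\sum_ju_jY_j$ into $L^2(\bar q_\theta)$. Its adjoint is $Y^*$, and $\|\cdot\|_F$ is the Frobenius norm. A matrix has \emph{range} $R$ if its $(j,k)$ entry vanishes whenever $\mathrm{dist}(j,k)>R$.

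\begin{theorem}\label{thm:rank}
For every $\delta\in(0,1)$ there is $R=R(\delta,\Delta,a,b)$ with the following property. For every ferromagnetic machine there are vertex sets $\Lambda_j$ with $j\subset\Lambda_j\subset B_R(j)$, and an orthogonal projection matrix $\Pi$ of range $R$, such that $Y_j=\E[\phi_j\mid x_{\Lambda_j^c}]-\E\phi_j$ satisfy
\begin{equation}\label{eq:rank}
\mathrm{rank}(\Id-\Pi)\le\delta^4m,\qquad\|Y\Pi\|_F^2\le\delta^4m .
\end{equation}
In particular, the image of $\Pi$ contains a subspace $\mathcal S$ with
\begin{equation}\label{eq:sub}
\dim\mathcal S\ge m-2\delta^2m,\qquad\|Yu\|\le\delta|u|\quad(u\in\mathcal S).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The idea is as follows. Two independent examples disagree on clusters of vertices, and on each cluster one example lies above the other. Two large clusters rarely come close. Near a typical vertex, the two examples are therefore ordered, apart from small clusters that cannot be predicted from far away. So the $Y_j$ in a large neighborhood are nearly functions of a single real variable.

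The next theorem says that the observer of a window does almost as well as the oracle.

\begin{theorem}\label{thm:local}
For every $\eps>0$ there is $r_0=r_0(\eps,\Delta,a,b)$ such that every ferromagnetic machine satisfies
\[
\sum_{j\in\M}(V_j^+-V_j^-)\le\eps m\qquad(r\ge r_0).
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Statistical properties of the estimator}
The risk of \eqref{eq:est} is governed by $V_j^+$, for couplings of any sign. Below, $C_r$ denotes constants that depend only on $r,\Delta,b$.

\begin{lemma}\label{lem:risk}
Let $\|\theta\|_\infty\le b+1/2$, and suppose that at most $\gamma n$ examples are replaced by arbitrary ones, where $0\le\gamma\le1$. Then
\[
\bigl\{\E(\hat\theta_j-\theta_j)^2\bigr\}^{1/2}\le(V_j^+/n)^{1/2}+C_r\,(1/n+\gamma).
\]
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

We now state the main result, for uncontaminated data.

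\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are $r$ and $n_0$, depending only on $\eps,\Delta,a,b$, such that the following hold for every ferromagnetic machine, of any dimension, and every $n\ge n_0$.
\begin{enumerate}
\item[(i)] $\E|\hat\theta-\theta|^2\le(1+\eps)\tr(I_\theta^{-1})/n$.
\item[(ii)] Let $\mathcal N=\{\theta':\|\theta'-\theta\|_1\le n^{-1/3}\}$. For all but at most $\eps m$ indices $j$,
\[
\sup_{\theta'\in\mathcal N}\E_{\theta'}(\hat\theta_j-\theta'_j)^2\le(1+\eps)\inf_{\tilde\theta_j}\sup_{\theta'\in\mathcal N}\E_{\theta'}(\tilde\theta_j-\theta_j')^2 .
\]
The infimum is over all estimators, which may use the full data, knowledge of $\mathcal N$, and unlimited computation.
\end{enumerate}
\end{theorem}
\begin{proof}
Take any $r\ge r_0(\eps^2/4,\Delta,a,b)$. By Lemma \ref{lem:basic} we have $m\le\tr I^{-1}$, so Theorem \ref{thm:local} gives $\sum_jV_j^+\le(1+\eps/4)\tr I^{-1}$. Lemma \ref{lem:risk} and Minkowski's inequality give
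\[
\bigl(n\,\E|\hat\theta-\theta|^2\bigr)^{1/2}\le\bigl\{(1+\eps/4)^{1/2}+C_rn^{-1/2}\bigr\}(\tr I^{-1})^{1/2},
\]
which proves (i).

For (ii), put $\rho=n^{-1/3}\le1/2$. On $\mathcal N$ the ratio $\bar q_{\theta'}/\bar q_\theta$ lies in $[e^{-2\rho},e^{2\rho}]$. Variances and expected conditional variances are minima of mean squares, so they change by a factor at most $e^{2\rho}$. By Lemma \ref{lem:risk} and $V_j^+\ge1$, the left side of (ii) is at most $(1+C_r\rho)V_j^+/n$.

Next let $u$ be the $j$th column of $I_B^{-1}$, padded with zeros. Then $u_j=u^TIu=V_j^-$ and $\|u\|_1\le C_r$. The segment $\{\theta+su:|s|\le s_0\}$ with $s_0=\rho/C_r$ lies in $\mathcal N$. Along it, the Fisher information for $s$ is at most $e^{2\rho}V_j^-$. The van Trees inequality \cite{GL} bounds the Bayes risk for $s$ below by the reciprocal of the sum of the mean sample information and the prior information. A squared cosine prior on $[-s_0,s_0]$ has information $\pi^2/s_0^2$. The minimax risk for $\theta_j'$ is therefore at least
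\[
\frac{(V_j^-)^2}{ne^{2\rho}V_j^-+\pi^2C_r^2n^{2/3}}\ge\frac{V_j^-}{n\,(e^{2\rho}+\pi^2C_r^2\rho)} .
\]
By Theorem \ref{thm:local} and Markov's inequality, all but $\eps m$ indices satisfy $V_j^+\le V_j^-+\eps/4\le(1+\eps/4)V_j^-$. Taking $n_0$ large finishes the proof.
\end{proof}

\begin{remark}
Let $r=r_n$ tend to infinity slowly enough. Then a single estimator, which does not use $a$ or $\eps$, satisfies
\[
\limsup_{n\to\infty}\ \sup_{G,\theta}\ \frac{n\,\E|\hat\theta-\theta|^2}{\tr I_\theta^{-1}}\le1 .
\]
The supremum runs over ferromagnetic machines of all dimensions.
\end{remark}

\begin{remark}
By Lemma \ref{lem:risk}, replacing a fraction $\gamma$ of the data adds at most $C_r\gamma$ to the bound on the root mean squared error of each coordinate. Thus the robustness sought in \cite{T26} also holds coordinatewise, uniformly in $d$.
\end{remark}

\subsection{Necessity of positive couplings}
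Bounded degree and bounded parameters alone do not suffice.

\begin{proposition}\label{prop:zero}
There are constants $b,c_0>0$ such that, for every $r$, some machine with $\Delta=5$, zero biases and couplings in $\{0,b\}$ satisfies $\sum_jV_j^+\ge(1+c_0)\tr I^{-1}$.
\end{proposition}
\begin{proof}
Take an $s\times s$ square grid with all couplings equal to $b$. By Peierls' argument \cite{FV}, if $b$ is large then $\E x_vx_{v'}\ge1/2$ for all $v,v'$ and all $s$. Form $s^2+1$ copies of the grid. Add a perfect matching of edges with coupling zero, with exactly one edge between each pair of copies. These edges make up at least $m/7$ of the indices.

The copies are independent and each is symmetric under reversal. For a matching edge $e=vw$ and $j\ne e$, the monomial $\phi_e\phi_j$ has odd degree in some copy. Hence $I_{ej}=0$ and $(I^{-1})_{ee}=1$.

For large $s$, choose $v',w'$ outside $B=B_r(e)$, in the copies of $v$ and $w$ respectively. Then $\E[\phi_ex_{v'}x_{w'}]\ge1/4$, so $\|\E[\phi_e\mid x_{B^c}]\|^2\ge1/16$. Therefore $V_e^+\ge1/(H_B)_{ee}\ge16/15$. Lemma \ref{lem:basic} now gives $\sum_jV_j^+\ge\tr I^{-1}+m/105$ and $\tr I^{-1}\le m/c$.
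\end{proof}

By continuity, a loss persists when the matching edges have small positive couplings. So the radius in Theorem \ref{thm:local} must depend on $a$.

\section{Related works}
\subsection{Relation with empirically localized divergences}
The efficiency theorems of \cite{TK,T26}, and that of the density ratio method of \cite{Uehara}, concern a fixed model. Theorem \ref{thm:main} is a counterpart that is uniform in the dimension. In exchange it is restricted to ferromagnetic machines, and it controls the total squared error and most coordinates. It makes no claim about every linear functional of $\theta$.

\subsection{Relation with composite likelihood}
When all patterns of a window are observed, \eqref{eq:est} is the multi-hop conditional likelihood estimator. It and its marginal variants were studied by Mizrahi, Denil and de Freitas \cite{MDF} and by Massam and Wang \cite{MW13,MW15}; see also \cite{LJ}. These works give consistency, rates, and the fact that larger neighborhoods reduce the variance. They do not show that the gap to the MLE closes at a radius independent of the graph.

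Koehler, Heckett and Risteski \cite{KHR} compare pseudo-likelihood with the MLE through a functional inequality, whose constant can be exponentially large in our class. Recent low-temperature guarantees such as \cite{DKY} determine rates but not the optimal constant. A sharp local minimax constant is obtained in \cite{MBCB} for a scalar parameter on inhomogeneous random graphs. To our knowledge, no polynomial-time estimator was known to approach the Cram\'er--Rao bound throughout the class considered here.

\subsection{Relation with statistical physics}
Appendix A borrows three tools. The first is the Edwards--Sokal representation \cite{ES} of the disagreement between two replicas, as in Sheffield's cluster swapping \cite{Sheffield}. The second is the martingale argument of Aizenman, Kesten and Newman \cite{AKN}; Lemma \ref{lem:contact} is a finite-graph form of Hutchcroft's two-ghost inequality \cite{Hutchcroft}. The third is the choice of a scale by energy increment, familiar from regularity lemmas.

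Chatterjee \cite{Chatterjee} excluded replica symmetry breaking for ferromagnets with random Gaussian biases. Mixing within a phase is known for particular graphs; see \cite{PS}. Theorem \ref{thm:rank} needs neither random biases nor a description of the phases.

\section{Extension for Contrastive Divergence}
Let $P_t=e^{t\mathcal L}$ be the semigroup of the Gibbs sampler that updates each spin at rate one, so that time $t$ corresponds to $t$ sweeps. Contrastive divergence, with the negative phase averaged exactly, solves
\[
\frac1n\sum_{i=1}^n\bigl\{\phi(x_i)-(P_{t,\theta}\phi)(x_i)\bigr\}=0 .
\]
Put $T=\phi-\E\phi$ and $K_t=T^*(1-P_t)T$. Differentiating $\E_\theta[\phi-P_{t,\theta}\phi]=0$ shows that the expected Jacobian is $-K_t$. For a fixed machine, the consistent root therefore has asymptotic covariance
\[
V_t=K_t^{-1}\,T^*(1-P_t)^2T\,K_t^{-1}\preceq K_t^{-1}.
\]
For stochastic gradient iterates, Glaser, Huang and Gretton \cite{GHG} come within a factor $4$ of $\tr I^{-1}$, using chains whose length is of order $\log n$ times a restricted relaxation time. In our class that time can be exponential in $d$. The next theorem shows that long chains are not needed for a small asymptotic variance.

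\begin{theorem}\label{thm:cd}
For every $\eps>0$ there is $t_0=t_0(\eps,\Delta,a,b)$ such that every ferromagnetic machine satisfies $\tr V_t\le(1+\eps)\tr I^{-1}$ for all $t\ge t_0$.
\end{theorem}

We use the following consequence of Cauchy's interlacing theorem, here and in Appendix B. If $P\succeq\lambda\,\Id$ with $\lambda>0$, and $P_{\mathcal S}$ is the compression of $P$ to a subspace of codimension $k$, then
\begin{equation}\label{eq:interlace}
\tr P_{\mathcal S}^{-1}\le\tr P^{-1}\le\tr P_{\mathcal S}^{-1}+k/\lambda .
\end{equation}

\begin{proof}
Let $\mathrm{Dir}(g)=-\E[g\mathcal Lg]=\sum_v\E\,\Var(g\mid x_{-v})$. For $f=Tu$, the terms of $-\mathcal Lf=\sum_v(f-\E[f\mid x_{-v}])$ at distinct nonadjacent vertices are orthogonal. Hence $\|\mathcal Lf\|^2\le(\Delta+1)\mathrm{Dir}(f)$. For $t\ge1$, apply $1-e^{-t\lambda}\ge s\lambda-s^2\lambda^2/2$ with $s=1/(\Delta+1)$ to the spectrum of $-\mathcal L$. With \eqref{eq:site} this gives
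\[
u^TK_tu\ge\frac{\mathrm{Dir}(f)}{2(\Delta+1)}\ge\frac c2\,|u|^2 .
\]

Apply Theorem \ref{thm:rank} with $4\delta^2<c$, and put $W=T-Y$. Then $\E[W_j\mid x_{\Lambda_j^c}]=0$ and $\|W_j\|\le1$. The conditional law on $\Lambda_j$ has boundedly many states, each of probability bounded below, so it satisfies a Poincar\'e inequality. Thus, for a constant $C=C(R,\Delta,b)$ and every $g$,
\[
\sum_j(\E[W_jg])^2\le\sum_j\E\,\Var(g\mid x_{\Lambda_j^c})\le C\,\mathrm{Dir}(g).
\]
That is, $WW^*\preceq-C\mathcal L$. It follows that $\|P_{t/2}W\|_{\rm op}^2\le C\sup_{\lambda\ge0}\lambda e^{-t\lambda}\le C/t$.

Let $t\ge\max(1,C/\delta^2)$ and $u\in\mathcal S$. By \eqref{eq:sub},
\[
u^T(I-K_t)u=\|P_{t/2}Tu\|^2\le4\delta^2|u|^2\le(4\delta^2/c)\,u^TIu .
\]
Now \eqref{eq:interlace} gives $\tr K_t^{-1}\le(1-4\delta^2/c)^{-1}\tr I^{-1}+4\delta^2m/c$. Since $m\le\tr I^{-1}$, a small $\delta$ proves the theorem.
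\end{proof}

\section{Conclusions}
For ferromagnetic Boltzmann machines, avoiding the normalization constant need not cost statistical efficiency in mean squared error. Localization on windows approaches the Cram\'er--Rao bound in linear time, with a sample size independent of the dimension, and short-run contrastive divergence approaches it asymptotically.

The constants are not practical. Our proof bounds $r_0$ only by a tower of exponentials whose height is polynomial in $1/\eps$, and we do not know the true rate. Machines with hidden units, and machines whose coupling signs cannot be removed by reversing spins, are not covered.

\appendix
\section*{Appendix A: Proof of Theorem \ref{thm:rank}}
\subsection*{Two replicas}
Let $X,X'$ be independent with law $\bar q_\theta$, and put $\tau=(X+X')/2$ and $\sigma=(X-X')/2$. Call an edge $vw$ \emph{eligible} if $\sigma_v\sigma_w=1$. Given $(X,X')$, open each eligible edge $e$ independently with probability $p_e=1-e^{-4\theta_e}$, and close all other edges. Let $\omega_e$ be the indicator that $e$ is open. A \emph{cluster} is a connected component of $\{v:\sigma_v\ne0\}$ under the open edges. Its \emph{sign} is the common value of $\sigma$ on it.

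We have
\[
X_v+X_v'=2\tau_v,\qquad X_vX_w+X_v'X_w'=2\tau_v\tau_w+2\sigma_v\sigma_w,\qquad e^{2\theta_e}(1-p_e)=e^{-2\theta_e}.
\]
So reversing the sign of one cluster leaves the probability of $(\tau,\sigma,\omega)$ unchanged. Hence
\begin{equation}\label{eq:signs}
\text{given }(\tau,\omega),\text{ the signs of the clusters are independent and uniform.}
\end{equation}
Fix an integer $L\ge1$. A cluster is \emph{large} if it has at least $L$ vertices, and \emph{small} otherwise. A \emph{contact} is an eligible edge whose ends lie in distinct large clusters.

\begin{lemma}\label{lem:contact}
The expected number of contacts is at most $5d\sqrt{\Delta/L}\,/(1-e^{-4a})$.
\end{lemma}
\begin{proof}
Condition on $(X,X')$. For a cluster $\mathcal C$, let $h(\mathcal C)$ be the sum of $p_e-\omega_e$ over the eligible edges that meet $\mathcal C$. Put $\varphi(\mathcal C)=\min(|\mathcal C|/L,1)$. We evaluate $J=\E\sum_{\mathcal C}\varphi(\mathcal C)h(\mathcal C)$ in two ways.

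First fix an eligible edge $e$ and the states of all other edges. Let $\mathcal C_1,\mathcal C_2$ be the clusters of its ends when $e$ is closed. If they coincide, $e$ contributes zero on average. Otherwise it contributes
\[
p_e(1-p_e)\{\varphi(\mathcal C_1)+\varphi(\mathcal C_2)-\varphi(\mathcal C_1\cup\mathcal C_2)\}.
\]
The expression in braces is nonnegative, and equals one if both clusters are large. In that case $e$ is a contact with probability $1-p_e$. So $J$ is at least $1-e^{-4a}$ times the expected number of contacts.

Second, $J=\sum_v\E[h(\mathcal C_v)/\max(L,|\mathcal C_v|)]$, where $v$ ranges over $\{\sigma_v\ne0\}$ and $\mathcal C_v$ is its cluster. Explore $\mathcal C_v$ by revealing, one at a time, the eligible edges that meet the part found so far. The partial sums $M_i$ of $p_e-\omega_e$ form a martingale whose increments have variance at most $1/4$. It stops at $h(\mathcal C_v)$ after at most $\Delta|\mathcal C_v|$ steps. Doob's inequality gives $\E\max_{i\le s}|M_i|\le\sqrt s$. Splitting $i$ into dyadic ranges,
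\[
\E\frac{|h(\mathcal C_v)|}{\max(L,|\mathcal C_v|)}\le\Delta\,\E\sup_i\frac{|M_i|}{\max(\Delta L,i)}\le\Delta\sum_{s\ge0}\frac{\sqrt{2^{s+1}\Delta L}}{2^s\Delta L}\le5\sqrt{\Delta/L}.\qedhere
\]
\end{proof}

For a connected vertex set $\Lambda$, let $\mathrm{Two}(\Lambda)$ be the event that at least two large clusters meet $\Lambda$.

\begin{lemma}\label{lem:two}
There is $C=C(\Delta,a,b)$ such that
\[
\Pr(\mathrm{Two}(\Lambda))\le C^{|\Lambda|}\sum_{e\subset\Lambda}\Pr(e\text{ is a contact}).
\]
\end{lemma}
\begin{proof}
On $\mathrm{Two}(\Lambda)$ choose, as a function of $(\tau,\omega)$, a shortest path $v_0,\dots,v_l$ in $\Lambda$ that joins two distinct large clusters. By minimality, no interior vertex lies in a large cluster. By \eqref{eq:signs}, the two end clusters have the same sign $s$ with conditional probability $1/2$.

When they do, modify the configuration as follows. Set $(X,X')=(s,-s)$ at the interior vertices and close every edge at those vertices. Then open $v_0v_1,\dots,v_{l-2}v_{l-1}$. All open edges remain eligible. The cluster of $v_0$ absorbs the interior vertices and the cluster of $v_l$ is unchanged, so $v_{l-1}v_l$ is a contact.

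The modification touches only spins in $\Lambda$ and edges that meet $\Lambda$, so it is at most $(4\cdot2^\Delta)^{|\Lambda|}$-to-one. It changes $O(\Delta|\Lambda|)$ factors in the weight of the configuration. Each factor is of the form $e^{\pm\theta_j}$, $p_e$, $1-p_e$ or $1$, and so lies between positive constants depending on $a,b$. The claim follows.
\end{proof}

\subsection*{Proof of the theorem}
Put $\ell=\lceil40/\delta^4\rceil$ and $k=\ell^2$.

\emph{Step 1: pieces.} Each connected component with at least $k$ vertices can be partitioned into connected pieces with between $k$ and $(\Delta+1)k$ vertices. To see this, root a spanning tree and repeatedly cut off a minimal subtree with at least $k$ vertices. Join any final remainder to the last piece cut off. A component with fewer than $k$ vertices forms a piece by itself. Assign each $j\in\M$ to a piece $Q$ that it meets.

Each $\phi_j$ equals $2f-2f'$ plus a constant, where $f,f'$ are increasing $\{0,1\}$-valued functions of the spins in $j$. For a vertex, $f$ indicates a positive spin and $f'=0$. For an edge, $f$ indicates that both spins are positive and $f'$ that at least one is. Let $\mathcal F_Q$ list these functions for the indices assigned to $Q$, and let $N_Q$ be its length. Then $\sum_QN_Q=2m$ and $N_Q\le2(\Delta+1)^2k$.

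For $f\in\mathcal F_Q$ and an integer $\rho\ge1$, put
\[
f^\rho=\E[f\mid x_{B_\rho(Q)^c}].
\]
It depends only on the spins at distance exactly $\rho+1$ from $Q$. It is increasing in them, because a model with nonnegative couplings is stochastically increasing in its boundary condition \cite{FV}.

\emph{Step 2: choice of scale.} The sizes of the sets $B_{\rho+1}(Q)$, and the number of them containing a given edge, are bounded in terms of $\rho,k,\Delta$. By Lemmas \ref{lem:contact} and \ref{lem:two} there is an integer $L(\rho)$, depending only on $\rho,\ell,\Delta,a,b$, such that for $L=L(\rho)$
\begin{equation}\label{eq:rare}
\sum_QN_Q\Pr\bigl(\mathrm{Two}(B_{\rho+1}(Q))\bigr)\le m\ell^{-3}.
\end{equation}
Define $\rho_0=1$ and $\rho_{i+1}=\rho_i+L(\rho_i)$. Each sequence $(f^{\rho_i})_i$ is a reverse martingale, so
\[
\sum_i\sum_f\|f^{\rho_i}-f^{\rho_{i+1}}\|^2\le\sum_f\Var f\le m/2 ,
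\]
where $f$ runs over all the lists. For some $i<\ell^6$ the inner sum is at most $m/(2\ell^6)$. Fix this $i$, and write $\rho=\rho_i$, $L=L(\rho)$ and $\delta_f=\|f^\rho-f^{\rho+L}\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:inc}
\sum_f\delta_f\le m\ell^{-3}.
\end{equation}

\emph{Step 3: the replicas are ordered.} Let $\mathcal G$ be generated by $\tau$, $\omega$ and the signs of the large clusters. No small cluster contains vertices at both distances $\rho+1$ and $\rho+L+1$ from $Q$. By \eqref{eq:signs}, $f^\rho(X)$ and $f^{\rho+L}(X)$ are thus independent given $\mathcal G$. Therefore
\[
\E\,\Var(f^\rho(X)\mid\mathcal G)\le\E\,\Var(f^\rho(X)-f^{\rho+L}(X)\mid\mathcal G)\le\delta_f^2,
\]
and likewise for $X'$. Put $D_f=f^\rho(X)-f^\rho(X')$ and $\bar D_f=\E[D_f\mid\mathcal G]$. Then $\E|D_f-\bar D_f|\le2\delta_f$.

Split $\sigma=\sigma^{\rm l}+\sigma^{\rm s}$ into its parts on large and small clusters. Given $\mathcal G$, the law of $\sigma^{\rm s}$ is symmetric, so
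\[
\bar D_f=\E\bigl[f^\rho(\tau+\sigma^{\rm l}+\sigma^{\rm s})-f^\rho(\tau-\sigma^{\rm l}+\sigma^{\rm s})\bigm|\mathcal G\bigr].
\]
Outside $\mathrm{Two}(B_{\rho+1}(Q))$, the vector $\sigma^{\rm l}$ is nonnegative throughout $B_{\rho+1}(Q)$ or nonpositive throughout it. Since each $f^\rho$ is increasing, the $\bar D_f$ with $f\in\mathcal F_Q$ are then all nonnegative or all nonpositive. Define
\[
\Gamma_Q=\sum_{f\in\mathcal F_Q}|D_f|-\Bigl|\sum_{f\in\mathcal F_Q}D_f\Bigr|\in[0,N_Q].
\]
Outside that event, $\Gamma_Q\le2\sum_{f\in\mathcal F_Q}|D_f-\bar D_f|$. With \eqref{eq:rare} and \eqref{eq:inc} we obtain
\begin{equation}\label{eq:defect}
\sum_Q\E\Gamma_Q\le5m\ell^{-3}.
\end{equation}

\emph{Step 4: one order parameter per piece.} Divide $[0,N_Q]$ into $\ell$ intervals of equal length. Let $A_1,\dots,A_\ell$ be the sets of states on which $\sum_{f\in\mathcal F_Q}f^\rho$ falls in each interval. Let $\bar f$ be the conditional expectation of $f^\rho$ given this partition. Omitting empty sets,
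\[
\sum_{f\in\mathcal F_Q}\|f^\rho-\bar f\|^2=\sum_{i}\frac1{2\Pr(A_i)}\,\E\Bigl[1\{X,X'\in A_i\}\sum_{f\in\mathcal F_Q}D_f^2\Bigr].
\]
The terms with $\Pr(A_i)<\ell^{-2}$ add up to at most $N_Q/(2\ell)$. When $X,X'\in A_i$ we have
\[
\sum_fD_f^2\le\sum_f|D_f|\le N_Q/\ell+\Gamma_Q .
\]
So the other terms add up to at most $N_Q/(2\ell)+\ell^2\E\Gamma_Q/2$. Summing over $Q$ and using \eqref{eq:defect},
\[
\sum_f\|f^\rho-\bar f\|^2\le5m/\ell .
\]

Set $\Lambda_j=B_\rho(Q)$ for $j$ assigned to $Q$, and $R=\rho_{\ell^6}+(\Delta+1)k$. Let $\bar Y_j$ be the conditional expectation of $Y_j$ given the partition for $Q$. From $\phi_j=2f-2f'+\text{const}$ we get $\|Y-\bar Y\|_F^2\le40m/\ell$.

The $\bar Y_j$ of one piece span a space of dimension at most $\ell$, and they vanish if the piece is a whole component. Let $\Pi$ be block diagonal over the pieces, each block projecting onto the kernel of $\bar Y$ restricted to that piece. Then $\Pi$ has range $R$, and
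\[
\mathrm{rank}(\Id-\Pi)\le\ell d/k\le m/\ell,\qquad\|Y\Pi\|_F^2=\|(Y-\bar Y)\Pi\|_F^2\le40m/\ell .
\]
This proves \eqref{eq:rank}. At most $\delta^2m$ singular values of $Y\Pi$ exceed $\delta$. Removing their right singular vectors from the image of $\Pi$ gives \eqref{eq:sub}.\qed

\section*{Appendix B: Proof of Theorem \ref{thm:local}}
Apply Theorem \ref{thm:rank} with a small $\delta$. Put $T=\phi-\E\phi$ and $W=T-Y$, so that $I=T^*T$, $\|T\|_F^2\le m$ and $\E[W_j\mid x_{\Lambda_j^c}]=0$. In this appendix, \emph{bounded} means bounded in terms of $\delta,\Delta,a,b$, while the constants in $O(\cdot)$ depend only on $c$.

The variables $W_k$ and $T_k$ depend only on the spins in $B_{R+1}(k)$. So $S=W^*W$ and $A=W^*T$ have range $2R+1$. Their entries lie in $[-1,1]$, and hence their operator norms are bounded.

We use the following fact twice. Suppose that a symmetric matrix $P$ has bounded range and spectrum in $[\lambda_0,\lambda_1]$, with $1/\lambda_0$ and $\lambda_1$ bounded. Then truncating $P^{-1}=\lambda_1^{-1}\sum_{i\ge0}(\Id-P/\lambda_1)^i$ approximates $P^{-1}$ in operator norm, to any accuracy prescribed in terms of $\delta,\Delta,a,b$, by a matrix of bounded range.

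\emph{Upper bound on $\sum_jV_j^+$.} Let $P=S+\delta\,\Id$ and $N=A^TP^{-1}A$. For $u\in\mathcal S$, taking $z=u$ in the minimum below gives
\[
u^T(I-N)u=\min_z\bigl\{\|Tu-Wz\|^2+\delta|z|^2\bigr\}\le\|Yu\|^2+\delta|u|^2\le2\delta|u|^2 .
\]
Thus $N+2\delta\,\Id\succeq I$ on $\mathcal S$. By \eqref{eq:interlace}, the matrix $K=(N+2\delta\,\Id)^{-1}$ satisfies $\tr K\le\tr I^{-1}+\delta m$.

Define
\[
\Phi(M)=\|WM\|_F^2+\frac1{2\delta}\|\Id-A^TM\|_F^2,\qquad M_0=P^{-1}AK=(AA^T+2\delta P)^{-1}A .
\]
We have $\|WM_0\|_F^2\le\tr(KNK)$ and $\Id-A^TM_0=2\delta K$, so $\Phi(M_0)\le\tr K$. The matrix $AA^T+2\delta P$ has bounded range and norm, and its spectrum is at least $2\delta^2$. Hence some $M$ of bounded range satisfies $\Phi(M)\le\tr I^{-1}+2\delta m$.

Let $\mathbf e_j$ be the $j$th unit vector and $g_j=WM\mathbf e_j$. If $r$ exceeds a bounded threshold, then $B=B_r(j)$ contains every $\Lambda_k$ with $M_{kj}\ne0$. So $\E[g_j\mid x_{B^c}]=0$. Let $u=H_B^{-1}\mathbf e_j$, padded with zeros. Then $u_j=u^TH_Bu=V_j^+$ and $|u|^2\le V_j^+/c$. Consequently
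\[
V_j^+=\E[g_j\,Tu]+(\mathbf e_j-A^TM\mathbf e_j)^Tu\le(V_j^+)^{1/2}\bigl\{\|g_j\|+c^{-1/2}|\mathbf e_j-A^TM\mathbf e_j|\bigr\}.
\]
Divide by $(V_j^+)^{1/2}$, square, apply the Cauchy--Schwarz inequality, and sum over $j$. Since $\tr I^{-1}\le m/c$,
\begin{equation}\label{eq:upper}
\sum_jV_j^+\le(1+2\delta/c)\,\Phi(M)\le\tr I^{-1}+O(\delta m).
\end{equation}

\emph{Lower bound on $\sum_jV_j^-$.} Let $M_1=\Pi(\Pi S\Pi+\delta\,\Id)^{-1}$ and $t=\tr M_1$. Then $\|WM_1\|_F^2\le t$. Also $\|YM_1\|_F\le\|Y\Pi\|_F/\delta\le\delta\sqrt m$ by \eqref{eq:rank}. Therefore
\[
\|TM_1\|_F^2\le(\sqrt t+\delta\sqrt m)^2\le(1+\delta)t+2\delta m .
\]
Approximate $M_1$ by a matrix $M$ of bounded range. Since $\|T(M-M_1)\|_F\le\sqrt m\,\|M-M_1\|_{\rm op}$, we can arrange that
\[
2\tr M-\|TM\|_F^2\ge(1-\delta)t-3\delta m .
\]
If $r$ exceeds a bounded threshold, the $j$th column of $M$ is supported on indices that meet $B_r(j)$. The variational formula in the proof of Lemma \ref{lem:basic} then gives $\sum_jV_j^-\ge2\tr M-\|TM\|_F^2$.

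It remains to bound $t$, which is the trace of the inverse of the compression of $S+\delta\,\Id$ to the image of $\Pi$. For $u\in\mathcal S$ we have $\|Wu\|\le\|Tu\|+\delta|u|$ and $|u|^2\le\|Tu\|^2/c$. As $c\le1$, this gives $S+\delta\,\Id\preceq(1+4\delta/c)I$ on $\mathcal S$. By \eqref{eq:interlace},
\[
t\ge(1+4\delta/c)^{-1}(\tr I^{-1}-2\delta^2m/c).
\]
Hence $\sum_jV_j^-\ge\tr I^{-1}-O(\delta m)$. Together with \eqref{eq:upper}, this proves the theorem when $\delta$ is a sufficiently small multiple of $\eps$.\qed

\section*{Appendix C: Proof of Lemma \ref{lem:risk}}
Here all constants depend only on $r,\Delta,b$. Let $\nu$ be the law of $(y,z)=(x_B,x_{\partial B})$, which gives every pattern mass at least $\kappa^{|B\cup\partial B|}$. Let $\hat\nu$ be the empirical law of the data actually used, and put $\zeta=\|\hat\nu-\nu\|_1$. Define
\[
s(y,z)=\phi_B(y,z)-\E[\phi_B\mid z],\qquad\bar s=\sum_{y,z}\hat\nu(y,z)s(y,z).
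\]
Then $\E s=0$, $\E ss^T=H_B$ and $|\bar s|\le C_r\zeta$.

Suppose first that $\zeta$ is below a small constant $\zeta_0$. Then $\hat\nu\ge\nu/2$, all patterns are observed, and the objective in \eqref{eq:est} is the negative conditional log-likelihood. After division by $n$, its gradient at $\theta_B$ is $-\bar s$, and its Hessian is
\[
\sum_z\hat\nu(z)\,\Cov_\vartheta(\phi_B\mid z)=H_B+O(\zeta+|\vartheta-\theta_B|).
\]
Throughout the box $\|\vartheta\|_\infty\le b+1$, the law $\hat\nu(z)\tilde r_\vartheta(y\mid z)$ is at least $\nu/C_r$. So the Hessian is at least $(c/C_r)\Id$ there, and it is also bounded above. Strong convexity gives $|\hat\vartheta-\theta_B|\le C_r\zeta$. For small $\zeta_0$ the minimizer is interior, and Taylor's formula yields
\begin{equation}\label{eq:exp}
|\hat\vartheta-\theta_B-H_B^{-1}\bar s|\le C_r\zeta^2 .
\end{equation}
If $\zeta\ge\zeta_0$, then \eqref{eq:exp} holds for every point $\hat\vartheta$ of the box, because its left side is bounded.

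For uncontaminated data, $\E(H_B^{-1}\bar s)_j^2=V_j^+/n$ and $\E\zeta^4\le C_r/n^2$. Replacing $\gamma n$ examples changes $\zeta$ by at most $2\gamma$ and $\bar s$ by at most $C_r\gamma$. Taking $L^2$ norms in \eqref{eq:exp} proves the lemma.

Finally, when $\zeta<\zeta_0$ the objective is smooth and strongly convex, so $O(\log n)$ projected gradient steps locate its minimizer to within $1/n$. This error is absorbed in the bound.\qed

\end{document}
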